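# Exploiting a general-sum opponent: how much does its action gap help?

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader repeatedly commits to a deterministic Markov policy in an unknown turn-based general-sum Markov game with $S$ states, $A$ actions and horizon $H$. It observes the actions and rewards of a best-responding follower. We study the regret over $K$ episodes when every suboptimal action costs the follower at least a known amount $\Delta$ and ties are broken in a fixed order.

We give an algorithm with regret $(2SAH)^{O(H^3/\Delta)}\sqrt K\log(2K)$, so the number of states leaves the exponent. We prove that this exponent is optimal up to a constant factor when $H$ is large, $2^{-H/2}\le\Delta\le1$ and $A=S\ge(H/\Delta)^{30}$. If also $H/\Delta\ge(\log_2S)^{10}$, the minimax regret is $S^{\Theta(H^3/\Delta)}\sqrt K$ throughout $S^{H^3/\Delta}\le K\le2^{S^{1/40}}$. Consequently, already for $\Delta=1$ and a polylogarithmic horizon, a worst-case bound with a polynomial coefficient of $\sqrt K$ needs an additive term $2^{S^{\Omega(1)}}$. The hard games are built from locally correctable codes.

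## 1 INTRODUCTION

In multi-agent reinforcement learning, the agent we control often faces an opponent with objectives of its own. The opponent then helps decide which parts of the environment are ever seen. Ramponi and Restelli [2022] formalized this problem for turn-based Markov games with a best-responding follower. Their algorithm has regret

$$\widetilde O\big(MSH/d+SH\sqrt{AHK}\big),$$

where $M$ is the number of leader policies and $d$ is the smallest positive probability of visiting a follower state at a given step. The large quantity $M/d$ is only *added* to a polynomial multiple of $\sqrt K$.

Their lower-bound construction uses a follower with exponentially weak preferences. They suggest that regret must grow with the inverse of the follower's suboptimality gap, and leave this dependence open. We therefore ask:

*If the follower has clear preferences, how far can the term $M/d$ be reduced?*

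Our results assume observed follower rewards, a known gap $\Delta$ and a fixed tie-breaking order.

1. We prove a lower bound with exponent $H^3/\Delta$, for large $H$, $2^{-H/2}\le\Delta\le1$ and $A=S\ge(H/\Delta)^{30}$. In this range the dependence on the inverse gap is exponential.
2. We give an algorithm with the same exponent, up to a constant, for all parameter values. Given a lower bound on $d$, it replaces $M$ by $(2SAH)^{O(H^3/\Delta)}$. Without one, it pays this factor in front of $\sqrt K$.
3. We show that one cannot both shrink $M$ in this way and drop $1/d$, although either step is possible alone. For $\Delta=1$, $H=\lceil(\log_2S)^{10}\rceil$ and $A=S$, a quasi-polynomial coefficient of $\sqrt K$ suffices. A polynomial coefficient forces any $d$-free additive term to be $2^{S^{\Omega(1)}}$.

**Paper outline** Section 2 reviews earlier work, and Sections 3 and 4 define the problem. Section 5 presents the lower bound and Section 6 the algorithm. Complete proofs are in the appendices.

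**Remark 1.1.** *The results are statistical, and constants are not optimized. The hard games have polynomially many actions and contain exact ties between follower actions.*

## 2 RELATED WORKS

**Best-responding followers** The closest work is Ramponi and Restelli [2022]. For configurable MDPs, Ramponi et al. [2021] use reward feedback and the follower's gap to avoid a dependence on the number of configurations, under a coverage assumption on the states. We assume no coverage. Bai et al. [2021] let the learner choose both players' actions, and Zhong et al. [2023] treat myopic followers. Zhao et al. [2023] show that an omniscient follower can make linear Stackelberg games exponentially hard.

**Other responsive opponents** Nguyen-Tang and Arora [2024] prove a lower bound $\Omega(\min\{K,M\})$ for arbitrary response maps. They obtain polynomial regret when the response at a state depends only on the learner's behavior at that state. Arora [2026] assumes a Lipschitz response, while Chen et al. [2023] and Zhang [2026] study quantal responses. To our knowledge, no earlier result determines the effect of the gap of a farsighted, exactly best-responding follower.

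**Techniques** We borrow max-and-average games [Condon, 1992], the recursive checking of a claimed sum [Lund et al., 1992], and local correction along lines [Yekhanin, 2012]. Our code is the lifted parity code [Guo et al., 2013]. The algorithm uses known state-action pairs [Brafman and Tennenholtz, 2002], optimistic models [Jaksch et al., 2010], and the familiar idea of committing to punish the follower [Letchford and Conitzer, 2010]. Its main lemma resembles sensitivity bounds for randomized decision trees [Nisan, 1991].

## 3 PRELIMINARIES

A turn-based Markov game has at most $S$ states, each owned by the leader or the follower, and at most $A$ ordered actions per state. It has horizon $H$, initial distribution $\mu$ and transition kernel $P$. Rewards lie in $[0,1]$, with means $R_1$ for the leader and $R_2$ for the follower.

A *node* is a state together with a step. A *policy* $\pi$ assigns an action to every leader node, and $M\le A^{SH}$ is the number of policies. The follower's values against $\pi$, divided by $H$, are

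$$Q^\pi(u,a)=\frac{R_2(u,a)}H+\sum_{u'}P(u'|u,a)W^\pi(u').$$

Here $W^\pi(u)=Q^\pi(u,\pi(u))$ at leader nodes, $W^\pi(u)=\max_aQ^\pi(u,a)$ at follower nodes, and $W^\pi=0$ after step $H$. All these values lie in $[0,1]$.

The follower plays the first maximizing action. We write $\rho^\pi$ for the resulting joint policy, and $V(\rho)$ for the leader's expected return under a joint policy $\rho$.

## 4 PROBLEM STATEMENT

In episode $k$ the learner selects a policy $\pi_k$, possibly at random. It observes a trajectory of $\rho^{\pi_k}$, including both players' rewards. Its regret is

$$\mathrm{Regret}(K)=K\max_\pi V(\rho^\pi)-\sum_{k=1}^KV(\rho^{\pi_k}).$$

**Assumption 4.1** (Gap $\Delta$). *Let $0<\Delta\le H$ and $\gamma=\Delta/H$. For every policy $\pi$, every follower node $u$ that some joint policy can reach, and every action $a$, the difference $W^\pi(u)-Q^\pi(u,a)$ is zero or at least $\gamma$.*

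The fixed tie-breaking order matters. Without it, an indifferent follower could implement any response map while satisfying the assumption.

Let $\mathfrak R(K)$ be the minimax expected regret over these games. The learner knows $K$, $H$, $\Delta$, and the state and action sets. For a given game, $d$ is the smallest positive probability with which some $\rho^\pi$ visits some follower node.

## 5 HARDNESS OF LEARNING WITH A FOLLOWER GAP

**Circuits** We describe the hard games as acyclic graphs with two sinks, $\mathbf 0$ and $\mathbf 1$. Given the leader's policy, the *value* of a vertex is the largest probability with which the follower can reach $\mathbf 1$ from it. We use the same symbol for a vertex and its value.

An action is written as an affine expression with nonnegative coefficients summing to at most one. The coefficients are transition probabilities. The constant term goes to $\mathbf 1$ and the unused mass goes to $\mathbf 0$. A maximum of such expressions is a follower vertex, and a single expression is a one-action leader vertex. A follower vertex has *margin* $g$ if, under every policy, each suboptimal action loses at least $g$.

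A pair of vertices $(F,G)$ has *separation* $\sigma$ if every policy gives either $F=G$ (the pair is *open*) or $F\le G-\sigma$ (it is *closed*).

**Codes and boards** Let $q\ge2$ be a power of two, $I=\mathbb F_q^m$ and $n=q^m$. Let $\Sigma$ be a nonzero finite $\mathbb F_q$-vector space. The code $\mathcal C$ consists of the words $\omega\in\Sigma^I$ that sum to zero on every affine line.

A *board* is a family of vertices $z_{i,v}$, for $(i,v)\in I\times\Sigma$, whose values are always 0 or 1. Its set of *marks* is $Z=\{(i,v):z_{i,v}=1\}$. We call $Z$ *complete* if every position $i$ has a mark. We identify a word $\omega$ with the set $\{(i,\omega_i):i\in I\}$.

Split each line recursively into halves. For a piece $U$ with halves $U',U''$, define

$$\kappa_{U,v}=\max_{v'+v''=v}\tfrac12(\kappa_{U',v'}+\kappa_{U'',v''}),\qquad \kappa_{\{i\},v}=z_{i,v},$$

and let $\kappa=\max\{\kappa_{U,v}:U\text{ a line},\ v\ne0\}$. These values are multiples of $1/q$. Moreover, $\kappa=1$ exactly when some line carries marks, one per point, with nonzero sum.

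**The masked test** Fix $\omega\in\mathcal C$, $0<\lambda\le1/2$, and a pair $(F_0,G_0)$ with separation $2\lambda$. Put $\theta=1-\frac3{4q}$ and add the vertices

$$
\begin{aligned}
E&=\max\{z_{i,\omega_i+v}:i\in I,\ v\ne0\},\\
\nu_i&=\max\big\{\tfrac12G_0+\lambda z_{i,v}\ \ (v\in\Sigma),\ \ \tfrac12F_0+\tfrac\lambda2E\big\},\\
G&=\max\Big\{\tfrac12G_0+\lambda\kappa,\ \ \tfrac1{2qn}\sum_i\nu_i+\big(\tfrac12-\tfrac1{4q}\big)G_0+\lambda\theta\Big\},\\
F&=\tfrac12F_0+\lambda\theta+\tfrac\lambda{2qn}\sum_iz_{i,\omega_i}.
\end{aligned}
$$

Only the transitions out of $E$ and $F$ depend on $\omega$.

**Proposition 5.1.**

*(a) The pair $(F,G)$ has separation $\lambda/(4q^2)$. It is open exactly when $(F_0,G_0)$ is open and $Z\subseteq\omega$.*

*(b) The follower vertices of the test, including the $\kappa$ vertices, have margin $\lambda/(4q)$.*

*(c) At $G$ the follower takes the first action exactly when $\kappa=1$. If $(F_0,G_0)$ is closed or $Z$ is complete, then at each $\nu_i$ it takes the first $v$ maximizing $z_{i,v}$.*

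**The game** We use two codes $\mathcal C_1,\mathcal C_2$, with parameters indexed accordingly, and secret words $\omega^1\in\mathcal C_1$, $\omega^2\in\mathcal C_2$. Let $\ell=\lfloor H/8\rfloor$, $r=\lfloor1/(8\gamma)\rfloor$ and $\eta=1/(4r)$. We will have $n_1\le\ell^2r$.

*First board.* Split $I_1$ into at most $\ell r$ chains of length at most $\ell$. At $y_{i,v}$ the leader either moves to $\mathbf 0$ or continues. Continuing means choosing any $y_{i',v'}$ with $i'$ the next position of the chain, or moving to $\mathbf 1$ if $i$ is last. Each chain has a *head*, where the leader chooses a vertex of its first position. Let $Y$ be the set of marks. If all heads have value 1, then $Y$ is complete.

*Second board.* At $x_{i,v}$ the leader chooses between $\mathbf 0$ and $\mathbf 1$. Let $X$ be the set of marks.

*Tests.* Apply the masked test to the first board with $\omega^1$, the pair $(\mathbf 0,\mathbf 0)$ and $\lambda=1/2$. This gives $(F_1,G_1)$. Apply it to the second board with $\omega^2$, the pair $(F_1,G_1)$ and $\lambda=1/(16q_1^2)$. This gives $(F_2,G_2)$, with separation $\sigma=1/(64q_1^2q_2^2)$.

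*Gates.* Split the heads into $J\le\ell$ nonempty groups of size at most $r$, and let $\bar y_j$ be the average of group $j$. Define

$$T_j=\max\big\{1-\tfrac1{2r},\ (1-\eta)\bar y_j+\eta T_{j+1}\big\}\quad(j\le J),\qquad T_{J+1}=\max\big\{\tfrac12G_2,\ \tfrac12F_2+\tfrac\sigma4\big\}.$$

*Root and leader rewards.* For $i\in I_2$ let $O_i=\max\{x_{i,v}\ (v\in\Sigma_2),\ \frac12\}$. The root is $pT_1+\frac{1-p}{n_2}\sum_iO_i$, where $0<p\le1/2$. The leader earns 1 when the follower chooses some $x_{i,v}$ at $O_i$, or chooses the second action at $T_{J+1}$. Its other rewards are zero.

**Intuition on the lower bound** To be optimal, the leader must write both secret words. A complete but wrong guess on the second board is cheap, but it reveals only that the guess failed. An incomplete guess can reveal much more, but it is costly, and it helps only if the first word is right. Local correctability lets the follower detect a single wrong symbol with a margin independent of the code length.

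**Theorem 5.1** (Lower bound). *There are absolute constants $c>0$ and $H_0$ such that the following holds. Suppose that*

$$H\ge H_0,\qquad2^{-H/2}\le\Delta\le1,\qquad A=S\ge(H/\Delta)^{30}.\tag1$$

*Then, for every $K\le S^{cH^3/\Delta}$,*

$$\mathfrak R(K)\ge\frac1{64S}\min\big\{(\Delta/H)^HK,\ S^{cH^3/\Delta}\sqrt K\big\}.\tag2$$

*If also $H/\Delta\ge(\log_2S)^{10}$, then (2) holds for every $K\le2^{S^{1/40}}$. These bounds hold even with known, deterministic rewards.*

### 5.1 PROOF SKETCH OF THEOREM 5.1

The last gate is reached with probability at most $\varepsilon=p\eta^J$. The second code is too large to search by complete guesses. Finding the first word by incomplete guesses takes about $|\mathcal C_1|/\varepsilon$ costly episodes, whereas giving up costs $\varepsilon K$. Balancing gives $\sqrt{|\mathcal C_1|K}$, up to a polynomial factor. The first word has about $\ell^2r=\Theta(H^3/\Delta)$ symbols. Appendix A gives the proof.

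### 5.2 DISCUSSION ON THEOREM 5.1

Together with Theorem 6.1, the lower bound identifies the minimax rate and limits both kinds of additive guarantee.

**Corollary 5.1.** *Assume (1), and fix a polynomial $g$ with positive coefficients.*

*(a) If $H/\Delta\ge(\log_2S)^{10}$ and $S^{H^3/\Delta}\le K\le2^{S^{1/40}}$, then $\mathfrak R(K)=S^{\Theta(H^3/\Delta)}\sqrt K$.*

*(b) Let $\Delta=1$ and $H=\lceil(\log_2S)^{10}\rceil$, with $S$ large in terms of $g$. If $\mathfrak R(K)\le g(S,\log K)(B+\sqrt K)$ for all $K$, then $B\ge2^{S^{1/40}/3}$.*

*(c) Let $H$ be large in terms of $g$. Suppose that, for all $K$ and $d_0$, some learner has expected regret at most $g(S,\log K)(B/d_0+\sqrt K)$ on all gap-$\Delta$ games with $d\ge d_0$. Then $B\ge S^{cH^3/(2\Delta)}$.*

## 6 EXPLORATION WITH SPARSE POLICIES

The algorithm explores with policies that punish the follower at all but a few nodes. Put $\iota=\log(2SAHK)$ and

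$$w(n)=\min\{3,5\sqrt{S\iota/n}\},\quad w(0)=3,\quad n_0=\lceil1600SH^2\iota/\gamma^2\rceil,$$

$$\beta=\frac\gamma{4HS},\qquad C=(1+SAH)^{3H^2/\gamma}(S/\beta)^H.$$

A node-action pair is *known* once it has been played $n_0$ times. Define $\widehat Q^\pi,\widehat W^\pi$ by the recursion of Section 3, with two changes. At known pairs, use the empirical means of the first $n_0$ samples. At unknown pairs, set $\widehat Q^\pi=0$.

**Sparse policies** A leader node $u$ is an *exception* of $\pi$ if $\pi(u)$ is not the first minimizer of $\widehat Q^\pi(u,\cdot)$. A policy is *sparse* if it has at most $3H^2/\gamma$ exceptions. By backward induction, a policy is determined by its exceptions and its actions there. Hence there are at most $(1+SAH)^{3H^2/\gamma}$ sparse policies.

**Algorithm 1** (input: $K$, $\Delta$ and $\delta\in(0,1]$)

1. For the first $K_0=\lceil16CSAHn_0/(\gamma\delta)\rceil$ episodes, play a uniformly random policy among those currently sparse.
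2. Freeze $\widehat Q$. For each $\pi$, define the predicted joint policy $\widehat\rho^{\,\pi}$. It follows $\pi$ at leader nodes. At follower nodes it takes the first action with $\widehat Q^\pi(u,a)\ge\widehat W^\pi(u)-\gamma/2$.
3. In each later episode $k$, let $N_k$, $\bar R_1$ and $\bar P$ be the current counts and empirical means at each node-action pair. Call a model $(R',P')$ with rewards in $[0,1]$ *plausible* if $|R'-\bar R_1|+\|P'-\bar P\|_1\le w(N_k)$ at every visited pair. Maximize the leader's return of $\widehat\rho^{\,\pi}$ jointly over $\pi$ and plausible models, and play the maximizing $\pi$.

### 6.1 REGRET GUARANTEES

**Theorem 6.1** (Upper bound). *In every game satisfying Assumption 4.1, Algorithm 1 has*

$$\mathbb E[\mathrm{Regret}(K)]\le\frac{(2SAH)^{O(H^3/\Delta)}\,\iota}\delta+8H^2\delta K\,\mathbb 1\{\delta\ge d\}+20SH^2\sqrt{AK\iota}.$$

*In particular, $\delta=K^{-1/2}$ gives $\mathfrak R(K)\le(2SAH)^{O(H^3/\Delta)}\sqrt K\log(2K)$.*

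### 6.2 PROOF SKETCH OF THEOREM 6.1

Suppose some policy leads the follower along a path to an unknown pair. Remove exceptions for as long as a comparable path survives. Each remaining exception lies on the path or is needed for one of at most $H$ follower decisions along it. Because of the gap, each decision needs at most $2H/\gamma$ exceptions. So sparse policies can discover whatever any policy can discover. Appendix B gives the proof.

### 6.3 DISCUSSION ON THEOREM 6.1

If $d\ge d_0$ is known, taking $\delta=d_0/2$ removes the middle term. This recovers the additive form of Ramponi and Restelli [2022], with $M$ replaced by $(2SAH)^{O(H^3/\Delta)}$. Our $\sqrt K$ term has an extra $\sqrt H$ because we do not pool samples across steps. Under (1), Corollary 5.1(c) shows that the new exponent has the optimal order.

Alternatively, a routine argument keeps $M$ and drops $1/d$ (Remark B.1). Corollary 5.1(b) shows that these two improvements cannot be combined.

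## 7 CONCLUSIONS

**Contributions** With observed follower rewards and fixed tie-breaking, a known gap $\Delta$ replaces the exponent $SH$ by $O(H^3/\Delta)$. This is optimal under (1). In the range of Corollary 5.1(a), the resulting cost multiplies $\sqrt K$.

**Future directions** Our lower bound does not determine the exponent for a constant number of actions, for gaps proportional to $H$, or for games without ties. We also do not know whether Theorem 6.1 extends to hidden follower rewards.

## A LOWER BOUND

### Proof of Proposition 5.1

Since $\lambda\le1/2$, the coefficients of every action sum to at most one. The vertex $E$ has margin 1, and the $\kappa$ vertices have margin $1/q$.

Write $\nu_i=\frac12G_0+\lambda b_i$. If $(F_0,G_0)$ is open, then $b_i=\max\{\max_vz_{i,v},E/2\}$. If it is closed, the last action of $\nu_i$ is worth at most $\frac12G_0-\lambda/2$, so $b_i=\max_vz_{i,v}$. In both cases $\nu_i$ has margin $\lambda/2$. Its last action is suboptimal whenever the pair is closed or position $i$ has a mark.

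Let $b=\frac1n\sum_ib_i\in[0,1]$. The second action of $G$ is worth $\frac12G_0+\lambda(\theta+\frac b{2q})$, and

$$1-\tfrac3{4q}\le\theta+\tfrac b{2q}\le1-\tfrac1{4q}.$$

Since $\kappa=1$ or $\kappa\le1-1/q$, parts (b) and (c) follow.

For (a), let $\alpha=\frac1n\sum_iz_{i,\omega_i}\le b$. Then

$$G-F\ge\tfrac12(G_0-F_0)+\tfrac\lambda{2q}(b-\alpha).$$

Equality holds if $\kappa<1$. If $\kappa=1$, the left side exceeds the right by at least $\lambda/(4q)$. A closed pair $(F_0,G_0)$ therefore gives $G-F\ge\lambda$. For an open pair there are three cases.

- If $Z\subseteq\omega$, then $E=0$ and $b=\alpha$. Also $\kappa<1$, because $\omega$ is a codeword. Thus $G=F$.
- If $Z\not\subseteq\omega$ and $\kappa=1$, then $G-F\ge\lambda/(4q)$.
- If $Z\not\subseteq\omega$ and $\kappa<1$, take a mark $(i,v)$ with $v\ne\omega_i$. Every line through $i$ contains a point $j\ne i$ with $(j,\omega_j)\notin Z$, since otherwise it carries marks with sum $v-\omega_i\ne0$. These $(n-1)/(q-1)$ lines meet only at $i$, so $1-\alpha\ge\frac{n-1}{n(q-1)}\ge\frac1q$. As $E=1$, we have $b-\alpha\ge(1-\alpha)/2$. Hence $G-F\ge\lambda/(4q^2)$. ∎

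### Proof of Theorem 5.1

Throughout, $H_0$ is sufficiently large. Write $\Gamma=1/\gamma\ge H$.

**Step 1: the codes.** Let $N=\ell^2r$. Then $H^3/(16^3\Delta)\le N\le\Gamma^3\le S^{1/10}$. Take $m_1=15$, and let $q_1$ be the largest power of two not exceeding $N^{1/15}$. Let $\Sigma_1$ be the largest $\mathbb F_{q_1}$-space of size at most $S^{1/10}$, so that $|\Sigma_1|\ge S^{1/20}$. By Lemma C.1,

$$L:=|\mathcal C_1|\ge S^{N/(20\cdot60^{15})}\ge4S^{2cH^3/\Delta}$$

for an absolute constant $0<c\le1/4$.

For the first range of $K$, take $\mathcal C_2=\mathcal C_1$.

For the second range, let $q_2$ be the largest power of two not exceeding $\Gamma^{1/5}$. Let $\Sigma_2=\mathbb F_{q_2}$, and let $m_2$ be maximal with $q_2^{m_2}\le S^{1/10}$. Then $n_2\ge S^{1/20}$ and $q_2\ge\frac12(\log_2S)^2\ge4m_2^2$. Lemma C.1 gives

$$|\mathcal C_2|\ge q_2^{\sqrt{n_2}}\ge4\cdot2^{S^{1/40}}.$$

In both ranges $|\mathcal C_2|\ge4K$. For $j=1,2$ we have $q_j\le\Gamma^{1/5}$ and $n_j,|\Sigma_j|\le S^{1/10}$.

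**Step 2: margins.** Fix $j\le J$. The second action of $T_j$ is worth at least $1-\frac1{4r}$ if all heads in group $j$ equal 1, and at most $1-\frac3{4r}$ otherwise. Thus $T_j$ has margin $\frac1{4r}\ge2\gamma$, and the choice there depends only on the heads.

Each $O_i$ has margin $1/2$. By Proposition 5.1, the tests and $T_{J+1}$ have margin at least $\sigma/4\ge\Gamma^{-4/5}/256\ge2\gamma$. The follower takes the second action at $T_{J+1}$ exactly when $(F_2,G_2)$ is open.

**Step 3: conversion to a Markov game.** Consider the union of the edges over all secrets. A path meets at most $\log_2q_j+3$ vertices of test $j$. Its number of non-sink vertices is therefore at most

$$D:=2\ell+\log_2q_1+\log_2q_2+9\le\tfrac H4+\tfrac25\big(\tfrac H2+\log_2H\big)+9\le\tfrac H2.$$

Assign steps in $\{1,\dots,D\}$ to the non-sink vertices, increasing along edges and starting at the root. Assign step $D+1$ to the sinks. Route edges that skip steps through waiting states, indexed by target and remaining delay. Sinks and waiting states are one-action leader states. Sinks are absorbing. The follower earns 1 per step in $\mathbf 1$ and nothing elsewhere.

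Each non-sink vertex can be visited only at its own step. There, $W^\pi$ equals its circuit value times $(H-D)/H\ge1/2$, and likewise for $Q^\pi$. So Assumption 4.1 holds.

Each code has at most $n_j^2$ lines, so the circuit has $O(S^{2/5})$ vertices, each with $O(S^{3/10})$ actions. The game has $O(HS^{2/5})\le S$ states and at most $S$ actions per state. Its state sets, action sets and rewards do not depend on the secrets.

**Step 4: the leader's return.** Set $\varepsilon=\min\{\eta^J/2,\sqrt{L/K}\}$ and $p=\varepsilon/\eta^J$. Let $f$ be the fraction of positions of $I_2$ that have a mark. Then

$$V(\rho^\pi)=(1-p)f+\varepsilon\,\mathbb 1\{\text{all heads equal }1,\ Y\subseteq\omega^1,\ X\subseteq\omega^2\}.$$

The leader attains $1-p+\varepsilon$ by following $\omega^1$ along the chains, moving to $\mathbf 0$ elsewhere on the first board, and setting $X=\omega^2$. Hence an episode with incomplete $X$ has regret at least $1/(2S)$. An episode with complete $X\ne\omega^2$ has regret $\varepsilon$.

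**Step 5: a simulator.** Consider a follower that behaves as follows.

- It plays the true response at $T_1,\dots,T_J$, at the $O_i$ and at the $\kappa$ vertices.
- It takes the first action at $T_{J+1}$.
- In each test, it takes the first action at $G$ exactly when $\kappa=1$. At $\nu_i$ it takes the first $v$ maximizing $z_{i,v}$.

These choices depend only on $\pi$, and the play never enters an $E$ or $F$ vertex. Thus the run of any learner against this simulator is independent of the secrets.

Call an episode *revealing* if

(i) $X=\omega^2$, or

(ii) $X$ is incomplete, $Y=\omega^1$, and the episode reaches $T_{J+1}$.

Couple the real and simulated runs by using the same randomness. We claim that they agree until the first revealing episode of the simulated run.

This is clear for an episode that does not reach $T_{J+1}$. If a non-revealing episode reaches it, all heads equal 1, so $Y$ is complete. Either $Y\ne\omega^1$ and $(F_1,G_1)$ is closed, or $X$ is complete and differs from $\omega^2$. In both cases $(F_2,G_2)$ is closed, and the hypothesis of Proposition 5.1(c) holds for both tests. The real follower therefore acts like the simulator, which proves the claim.

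**Step 6: the regret.** Draw the secrets independently and uniformly. Let

$$N_0=\lfloor L/(4\varepsilon)\rfloor\ge L/(8\varepsilon)\ge K\varepsilon/8.$$

Stop the simulated run after $K$ episodes, or after its $N_0$-th episode with incomplete $X$, whichever comes first.

The stopped run is independent of the secrets, so (i) occurs in it with probability at most $K/|\mathcal C_2|\le1/4$. Given the past and the chosen policy, an episode reaches $T_{J+1}$ with probability at most $\varepsilon$. Hence (ii) occurs with probability at most $\varepsilon N_0/L\le1/4$.

With probability at least $1/2$, then, no episode is revealing and the real run agrees with the stopped run. If that run lasts $K$ episodes, each has regret at least $\varepsilon/(2S)$. Otherwise the regret is at least $N_0/(2S)\ge K\varepsilon/(16S)$. So some choice of secrets gives expected regret at least $K\varepsilon/(32S)$. Since $\eta^J\ge\gamma^H$ and $\sqrt L\ge S^{cH^3/\Delta}$, this proves (2). ∎

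### Proof of Corollary 5.1

(a) We have $\gamma^HK\ge S^{H^3/(2\Delta)-H}\sqrt K\ge S^{cH^3/\Delta}\sqrt K$, so (2) gives the lower bound. Theorem 6.1 gives the upper bound, since $\log(2K)\le S$.

(b) Take $K=\lfloor2^{S^{1/40}}\rfloor$, which exceeds $S^{H^3}$ for large $S$. By (a), $\mathfrak R(K)/\sqrt K$ is superpolynomial in $S$, so it exceeds $2g(S,\log K)$. Thus $B\ge\sqrt K\ge2^{S^{1/40}/3}$.

(c) Take $K=\lfloor S^{cH^3/\Delta}\rfloor$. Then $p=1/2$, and every edge between non-sink vertices has probability at least $1/S$. So the hard games have $d\ge d_0:=S^{-H}$. Their regret is at least $KS^{-H}/(64S)$, and $g(S,\log K)=S^{O(1)}$. For large $H$ this forces $B\ge KS^{-2H-O(1)}\ge S^{cH^3/(2\Delta)}$. ∎

## B PROOF OF THEOREM 6.1

Let $\mathrm{esc}^\pi(u,a)$ be the probability of using an unknown pair when play starts with $(u,a)$ and then follows $\rho^\pi$. The initial pair counts. Let $\mathrm{esc}(\pi)$ be this probability for a whole episode.

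Call the estimates *accurate* if $|\widehat R_2-R_2|+\|\widehat P-P\|_1\le\gamma/(8H)$ at every known pair. This always holds on the event $\mathcal E$ of Lemma C.2, because $w(n_0)\le\gamma/(8H)$. The next three lemmas assume accurate estimates.

**Lemma B.1.** *For all $\pi,u,a$,*

$$Q^\pi(u,a)-\gamma/8-\mathrm{esc}^\pi(u,a)\le\widehat Q^\pi(u,a)\le Q^\pi(u,a)+\gamma/8.$$

*Proof.* Use backward induction, with error $(H-h+1)\gamma/(8H)$ at step $h$. At an unknown pair, $\widehat Q^\pi=0$ and $\mathrm{esc}^\pi=1$, so both bounds hold. At a known pair, exchanging true and estimated parameters costs at most $\gamma/(8H)$, as all values lie in $[0,1]$. The upper bound passes through maxima. For the lower bound, use $\widehat W^\pi(u')\ge\widehat Q^\pi(u',\rho^\pi(u'))$ and

$$\mathrm{esc}^\pi(u,a)=\sum_{u'}P(u'|u,a)\,\mathrm{esc}^\pi(u',\rho^\pi(u')).\qquad∎$$

**Lemma B.2** (Sparse policies suffice). *Some sparse $\pi$ has $\mathrm{esc}(\pi)\ge(\beta/S)^H\max_{\pi'}\mathrm{esc}(\pi')$.*

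*Proof.* An *escape path* of $\pi$ is a sequence of nodes $u_1,\dots,u_t$, at steps $1,\dots,t$, such that $(u_t,\rho^\pi(u_t))$ is unknown. Its weight is

$$\mu(u_1)\prod_{j<t}\min\{1,\ P(u_{j+1}|u_j,\rho^\pi(u_j))/\beta\}.$$

Let $\Phi(\pi)$ be the largest weight, or zero if there is no escape path. A path's weight lies between its probability and $\beta^{-H}$ times its probability. There are at most $S^H$ state trajectories, so

$$S^{-H}\mathrm{esc}(\pi)\le\Phi(\pi)\le\beta^{-H}\mathrm{esc}(\pi).$$

It suffices to find a sparse maximizer of $\Phi$. We may assume that the maximum is positive.

Among the maximizers, choose $\pi$ with the fewest exceptions at step $H$, then the fewest at step $H-1$, and so on. Fix an escape path $u_1,\dots,u_t$ of weight $\Phi(\pi)$. Let $v$ be an exception outside this path. Obtain $\pi'$ by switching the action at $v$ to the first minimizer of $\widehat Q^\pi(v,\cdot)$.

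By monotonicity, $\widehat Q^{\pi'}\le\widehat Q^\pi$ everywhere. The switch removes the exception at $v$ and changes no other exception at the same or a later step. Our choice of $\pi$ therefore gives $\Phi(\pi')<\Phi(\pi)$. So the two joint policies differ somewhere on the path. Let $u=u_j$ be the first such node. It is a follower node, with actions $a=\rho^\pi(u)$ and $a'=\rho^{\pi'}(u)$.

We claim that $\mathrm{esc}^{\pi'}(u,a')\le\gamma/4$. The chance of ever using a transition of probability below $\beta$ is at most $HS\beta=\gamma/4$. If the claim failed, some continuation from $(u,a')$ would reach an unknown pair without such a transition. Appending it to $u_1,\dots,u_j$ multiplies the weight only by ones. This would give $\Phi(\pi')\ge\Phi(\pi)$, a contradiction.

Lemma B.1 now yields

$$Q^{\pi'}(u,a')\le\widehat Q^{\pi'}(u,a')+\tfrac{3\gamma}8\le\widehat Q^\pi(u,a')+\tfrac{3\gamma}8\le Q^\pi(u,a')+\tfrac\gamma2.$$

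Both $Q^\pi(u,a)-Q^\pi(u,a')$ and $Q^{\pi'}(u,a')-Q^{\pi'}(u,a)$ are nonnegative. They are not both zero, because ties are broken in a fixed order. By Assumption 4.1 their sum is at least $\gamma$. Therefore

$$Q^\pi(u,a)-Q^{\pi'}(u,a)\ge\gamma/2.$$

Against $\pi'$, the follower could keep its response to $\pi$, and the play would change only upon visiting $v$. Hence $\rho^\pi$, started at $u_j$, visits $v$ with probability at least $\gamma/2$.

For each $j$, at most $2H/\gamma$ nodes have this property. Including the nodes on the path, $\pi$ has at most $H+2H^2/\gamma\le3H^2/\gamma$ exceptions. ∎

**Lemma B.3.** *If $\mathrm{esc}(\pi)\le\gamma\delta/8$, the trajectory laws of $\rho^\pi$ and $\widehat\rho^{\,\pi}$ are within total variation distance $\delta':=\delta\,\mathbb 1\{\delta\ge d\}$.*

*Proof.* Let $u$ be a reachable follower node and $a=\rho^\pi(u)$. Suppose that $\mathrm{esc}^\pi(u,a)\le\gamma/8$. By Lemma B.1,

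$$W^\pi(u)-\gamma/4\le\widehat Q^\pi(u,a)\le\widehat W^\pi(u)\le W^\pi(u)+\gamma/8.$$

Every earlier action is suboptimal, so its estimate is at most $W^\pi(u)-7\gamma/8$. Thus $\widehat\rho^{\,\pi}(u)=a$.

Stop the play of $\rho^\pi$ at the first node where the joint policies differ. From that node the escape probability exceeds $\gamma/8$. So the play is stopped with probability at most $8\,\mathrm{esc}(\pi)/\gamma\le\delta$. If this probability is positive, it is at least $d$. ∎

**Proof of Theorem 6.1.** Since $1/\gamma\le2^{1/\gamma}$, we have $HK_0\le(2SAH)^{O(H^2/\gamma)}\iota/\delta$. This settles the case $K\le K_0$, so assume $K>K_0$.

*Exploration.* Call an exploration episode a *success* if it uses an unknown pair, or if at its start the estimates are inaccurate or $\max_\pi\mathrm{esc}(\pi)\le\gamma\delta/8$. By Lemma B.2, each episode succeeds with conditional probability at least $\gamma\delta/(8C)$.

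The number of successes thus dominates a binomial variable with mean at least $2SAHn_0$. By Chernoff's bound it exceeds $SAHn_0$ with probability at least $1-e^{-SAHn_0/4}\ge1-1/K$.

At most $SAHn_0$ episodes can use an unknown pair, and escape probabilities never increase. So, with probability at least $1-2/K$, the event $\mathcal E$ holds and exploration ends with $\max_\pi\mathrm{esc}(\pi)\le\gamma\delta/8$. The complementary event contributes at most $2H$ to the expected regret.

*Later episodes.* On the good event, Lemma B.3 applies to every policy and the true model is plausible. Let $V_k$ denote returns in the model selected in episode $k$. Optimism gives

$$\max_\pi V(\rho^\pi)\le V_k(\widehat\rho^{\,\pi_k})+H\delta'.$$

Telescoping the Bellman equations gives, for every joint policy $\rho$,

$$V_k(\rho)-V(\rho)\le2H\,\mathbb E_\rho\sum_{h=1}^Hw(N_k(u_h,a_h)).$$

Apply this to $\widehat\rho^{\,\pi_k}$, and then pass to $\rho^{\pi_k}$ using Lemma B.3. Since $w\le3$, the regret of episode $k$ is at most

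$$8H^2\delta'+2H\,\mathbb E_{\rho^{\pi_k}}\sum_hw(N_k(u_h,a_h)).\tag3$$

Each node-action pair is played at most once per episode. By Cauchy–Schwarz, on every run the widths sum to at most $3SAH+10SH\sqrt{AK\iota}$. Hence

$$\mathbb E[\mathrm{Regret}(K)]\le HK_0+2H+6SAH^2+8H^2\delta'K+20SH^2\sqrt{AK\iota}.$$

Since $H^2/\gamma=H^3/\Delta$, the theorem follows. ∎

**Remark B.1** (Dropping $1/d$ while keeping $M$). Run only stage 3 of Algorithm 1. As in Ramponi and Restelli [2022], choose $\widehat\rho^{\,\pi}$ optimistically among the extensions of $\pi$ that agree with the follower actions already recorded under $\pi$. Then (3) holds with $\delta'$ replaced by the probability of visiting a follower node not yet recorded for $\pi_k$. These probabilities have expected sum at most $MSH$. The expected regret is therefore $O(MSH^3+SAH^2+SH^2\sqrt{AK\iota})$, with no gap assumption.

## C AUXILIARY LEMMAS

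**Lemma C.1.** $|\mathcal C|\ge|\Sigma|^{(q/(2m))^m}$.

*Proof.* We have $\sum_{t\in\mathbb F_q}t^j=0$ for $0\le j\le q-2$. So every polynomial of total degree at most $q-2$ with coefficients in $\Sigma$ sums to zero on every line. Distinct such polynomials define distinct words. The number of monomials is $\binom{m+q-2}m\ge(q/(2m))^m$. ∎

**Lemma C.2.** *With probability at least $1-1/K$, the following event $\mathcal E$ holds. For every node-action pair, every $1\le n\le K$ and $i\in\{1,2\}$, the empirical means of the first $n$ samples satisfy $|\bar R_i-R_i|+\|\bar P-P\|_1\le w(n)$.*

*Proof.* Draw $K$ independent outcomes for each pair in advance. Hoeffding's inequality gives $\Pr(|\bar R_i-R_i|\ge t)\le2e^{-2nt^2}$. Weissman et al. [2003] give $\Pr(\|\bar P-P\|_1\ge t)\le2^Se^{-nt^2/2}$. Take $t=2\sqrt{S\iota/n}$ and $t=3\sqrt{S\iota/n}$, respectively, and apply a union bound over the at most $SAHK$ choices of pair and $n$. The sum of the two errors never exceeds 3. ∎
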